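# The Exact Worst-Case Regret of Thompson Sampling with Dynamic Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the worst-case Bayesian regret of Thompson Sampling with Dynamic Episodes (TSDE), the algorithm of Ouyang, Gagrani, Nayyar and Jain, in weakly communicating Markov Decision Processes (MDPs) with $S$ states, $A$ actions and span at most $H$. This regret was known to lie between the orders $\sqrt{HSAT}$ and $HS\sqrt{AT}$, up to logarithms. We show that for every $A\ge2$ and $H\ge1$ it equals
$$H\sqrt{S(A-1)\,T\log_2T},$$
up to a factor that tends to one as $T$ and then $S$ grow. Thus a factor $\sqrt S$ can be removed from the original guarantee, but neither the linear dependence on $H$ nor the logarithm can be improved. In particular, TSDE is not minimax optimal. The lower bound comes from an example in which one stopping criterion repeatedly undoes the other. The matching upper bound counts episodes with a potential built from spanning trees.

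## 1 Introduction

We consider an agent that controls an unknown finite MDP along a single trajectory and wants to minimize its total cost. Its regret is measured against the optimal average cost. The difficulty of the problem depends on $S$, $A$, the time $T$, and a bound $H$ on the span of the optimal bias.

For optimistic algorithms, the leading order of the regret is understood. After the work of [2, 3], the algorithms of [4, 5, 6] reached $\tilde O(\sqrt{HSAT})$ once $T$ exceeds a polynomial in $H,S,A$. This matches the lower bound of [2].

Thompson Sampling instead draws a model from the posterior and follows its optimal policy for an episode. For finite horizon MDPs, the first analysis [7] was sharpened in [8], and Goo and Hong [9] recently proved that the unmodified algorithm is minimax optimal in leading order for arbitrary priors. Without resets, the algorithm must also decide when an episode ends, which is delicate [10]. TSDE [1] lets each episode be at most one step longer than the previous one, and stops early when a visit count doubles. Its Bayesian regret was bounded in [1] by
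$$(H+1)\sqrt{2SAT\log T}+49HS\sqrt{AT\log(AT)}.\tag{1}$$
Random resampling achieves the same order up to logarithms [11]. We know of no better bound for TSDE with general priors, and of no lower bound beyond the one that holds for all algorithms.

We determine how far (1) can be improved. Its second, larger term is an artifact of the analysis. Its first term has the correct order in all four parameters, and we find the correct constant. The finite horizon optimality of [9] therefore does not carry over to TSDE.

Our upper bound starts from the regret decomposition of [1], and removes $\sqrt S$ by adapting the variance argument of [9] to average cost. The fact that an MDP can encode a price for switching policies is well known; see for example [12]. The main new steps are a prior that forces the largest possible number of switches, and a sharp upper bound on that number.

## 2 Problem Formulation

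### 2.1 Preliminaries

An MDP has $S\ge2$ states, $A\ge2$ actions, costs $c(s,a)\in[0,1]$ and transition probabilities $\theta(s'|s,a)$. We write $z=(s,a)$ for a state-action pair, and $\theta(z)u=\sum_{s'}\theta(s'|z)u(s')$ for a function $u$ on states.

The MDP is weakly communicating if its states consist of a set of mutually reachable states and a set of states that are transient under every policy. Its optimal average cost $J(\theta)$ then satisfies the Bellman equation
$$J(\theta)+v(s,\theta)=\min_a\{c(s,a)+\theta(s,a)v(\cdot,\theta)\}.\tag{2}$$
We fix a measurable choice of a solution with $\min_sv(s,\theta)=0$ and of a minimizing policy $\pi^*(\cdot,\theta)$. The span is $sp(\theta)=\max_sv(s,\theta)$. Our results hold for every such choice.

### 2.2 Worst-Case Bayesian Regret

The agent knows $c$ and the initial state. The true transition probabilities $\theta_*$ are drawn from a known prior.

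**Assumption 1.** Every model in the support of the prior is weakly communicating and has span at most $H$, where $H\ge1$.

The expected regret of TSDE is
$$R(T)=\mathbb E\sum_{t=1}^T\big[c(z_t)-J(\theta_*)\big],\qquad z_t=(s_t,a_t).$$
For given $S,A,H$, let $\mathcal R(T)$ be the supremum of $R(T)$ over costs, initial states and priors satisfying Assumption 1.

## 3 Thompson Sampling with Dynamic Episodes

Let $N_t(z)$ be the number of plays of $z$ before time $t$. Episode $k$ starts at time $t_k$ and has length $T_k$, with $t_1=1$ and $T_0=1$. At time $t_k$, TSDE draws $\theta_k$ from the posterior. It follows $\pi^*(\cdot,\theta_k)$ until one of two criteria is met:

1. the episode has lasted $\ell_k:=T_{k-1}+1$ steps;
2. $N_t(z)>2N_{t_k}(z)$ for some pair $z$.

So a pair $z$ is played at most $N_{t_k}(z)+1$ times in episode $k$. If equality holds for some pair, we call the episode a *doubling episode*, triggered by that pair. The quantity $N(z)+1$ at most doubles in any episode, and it exactly doubles when $z$ is the trigger.

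### 3.1 Main Result

**Theorem 1.**

(i) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $S\ge C_\varepsilon$, $A\ge2$, $H\ge1$ and $T\ge(HSA)^{C_\varepsilon}$,
$$\mathcal R(T)\ge(1-\varepsilon)\,H\sqrt{S(A-1)\,T\log_2T}.$$

(ii) For all fixed $S,A\ge2$ and $H\ge1$, as $T\to\infty$,
$$\mathcal R(T)\le(1+o(1))\,H\sqrt{S(A-1)\,T\log_2T}.$$

Part (ii) is proved in Section 4 and part (i) in Section 5.

**Remark 1.** On the example that proves (i), a fixed policy has regret less than $1$. The loss is caused entirely by the algorithm. As is usual for worst-case lower bounds, the example depends on $T$.

### 3.2 A Finite Time Bound

Let $\iota=\ln(7S^2AT^3)$. The letter $C$ denotes an absolute constant that may change from line to line.

**Theorem 2.** For all $T\ge1$,
$$\mathcal R(T)\le H\sqrt{SAT\log_2(16T)}+CH\sqrt{SAT\ln(SA\iota)}+CHS^2A\iota^3.$$

**Remark 2.** Theorems 1(i) and 2 give $\mathcal R(T)=\Theta(H\sqrt{SAT\log T})$, with absolute constants, whenever $S\ge C$ and $T\ge(HSA)^C$. Up to logarithms, TSDE misses the minimax rate by a factor $\sqrt H$.

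## 4 Analysis

### 4.1 Number of Episodes

Let $K_T$ be the number of episodes that start by time $T$. We truncate the last one at $T$, and sums over $k$ run over $k\le K_T$. Following [1], we cut the sequence of episodes after each doubling episode and call the pieces *macro episodes*. Put
$$\bar M=\tfrac12SA\log_2(16T),\qquad \bar K=\sqrt{2\bar MT}.$$

**Lemma 1.** The following hold on every trajectory and for every $x\ge1$.

(a) $T_k\le\sqrt{2T}$.

(b) At most $SA\log_2(2x)$ doubling episodes have length at most $x$. There are at most $\bar M$ macro episodes.

(c) A macro episode of $x$ steps contains at most $\sqrt{2x}$ episodes, and $K_T\le\bar K$. At most $x\bar M$ episodes have length at most $x$.

(d) $\sum_k(\ell_k-T_k)\le K_T$ and $\sum_k(\ell_k-T_k)^2\le3T$.

*Proof.* (a) Lengths grow by at most one. If $T_k\ge2$, all the lengths $2,\dots,T_k$ have occurred, so $T\ge T_k^2/2$.

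(b) The trigger of a doubling episode has $N_{t_k}(z)+1\le T_k$, and this quantity then doubles. So each pair triggers at most $1+\log_2x$ episodes of length at most $x$. For the second claim, take $x=\sqrt{2T}$ and add one for the last macro episode.

(c) Within a macro episode, all episodes but the last have strictly increasing lengths, each at least $2$. This gives the final claim. It also shows that $\kappa$ episodes take at least $\kappa(\kappa+1)/2$ steps. Cauchy–Schwarz then gives $K_T\le\bar K$.

(d) The first sum equals $K_T+1-T_{K_T}$. For the second, sum the inequality
$$(\ell_k-T_k)^2\le\ell_k^2-T_k^2=(T_{k-1}^2-T_k^2)+2T_{k-1}+1.\qquad\square$$

Lemma 1 treats the $SA$ counts as unrelated. But a trajectory leaves each state about as often as it enters it, and this lowers the constant.

**Lemma 2.** For fixed $S$ and $A$, uniformly over costs and priors,
$$\mathbb E[K_T]\le(1+o(1))\sqrt{S(A-1)\,T\log_2T}.$$

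The proof is in Appendix A. It divides the product of the counts by a weighted number of spanning trees of the transition graph. This ratio has degree $S(A-1)$. Flow conservation lets us root the trees at the state whose count has just doubled, and this shows that the ratio doubles too.

### 4.2 Regret Bound

Write $J_k,v_k$ and $J_*,v_*$ for the solutions of (2) at $\theta_k$ and $\theta_*$. Let $\mathcal F_k$ contain everything observed or sampled before $\theta_k$ is drawn. We use two facts.

* *Posterior sampling* [1, Lemma 2]. Given $\mathcal F_k$, the models $\theta_k$ and $\theta_*$ have the same law.
* *Telescoping.* Suppose $u_k$ is determined by $(\mathcal F_k,\theta_k,\theta_*)$ and takes values in an interval of length $b$. Then
$$\Big|\mathbb E\sum_t\big[u_k(s_t)-\theta_*(z_t)u_k\big]\Big|\le b\,\mathbb E[K_T].\tag{3}$$

In sums over $t$, the index $k$ denotes the episode containing $t$. To obtain (3), replace $\theta_*(z_t)u_k$ by $u_k(s_{t+1})$ inside the expectation and sum within each episode.

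Let $e_t=(\theta_*(z_t)-\theta_k(z_t))v_k$. By (2),
$$c(z_t)=J_k+v_k(s_t)-\theta_*(z_t)v_k+e_t.\tag{4}$$
Hence
$$R(T)\le R_0+H\,\mathbb E[K_T]+R_2,\tag{5}$$
where $R_0=\mathbb E\sum_kT_k(J_k-J_*)$ and $R_2=\mathbb E\sum_t|e_t|$. Since $\ell_k\mathbf 1\{t_k\le T\}$ is $\mathcal F_k$-measurable, posterior sampling and Lemma 1(d) give
$$R_0=\mathbb E\sum_k(\ell_k-T_k)(J_*-J_k)\le\bar K.\tag{6}$$

The next two lemmas show that $R_0$ and $R_2$ are of lower order than $H\bar K$. Their proofs are in Appendix B.

**Lemma 3.** $R_0\le C\sqrt{SAT\ln(HSA\iota)}$.

**Lemma 4.** $R_2\le CH\sqrt{SAT\ln(SA\iota)}+CHS^2A\iota^3$.

*Proof of Theorems 2 and 1(ii).* Substitute Lemmas 3 and 4 into (5). The bound $K_T\le\bar K$ and the inequality $\ln H\le H^2$ give Theorem 2. For fixed $S,A,H$, the bounds of both lemmas are $O(\sqrt{T\log\log T})$, so Lemma 2 gives Theorem 1(ii). $\square$

## 5 A Worst-Case Example

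To match (5), almost every episode must cost $H$, and the number of episodes must match Lemma 2. We arrange the first with rooms that are expensive to move between and cannot be told apart in quality. For the second, a slow clock sends the agent at regular intervals into a rarely used self-loop, just after an episode begins. The second criterion ends that episode quickly. The first criterion then forces the episode lengths to grow again from a small value.

### 5.1 The MDP and the Prior

Fix $\gamma\in(0,1/10)$. In this section $O(\gamma)$ hides only absolute constants. Set
$$r=\lceil\gamma^{-3}\rceil,\qquad m=\lfloor(S-1)/r\rfloor-r-2,\qquad n=(r-1)m(A-1),$$
$$L=\lfloor(\tfrac12-2\gamma)\log_2T\rfloor,\qquad Q=\lfloor(1-2\gamma)nL\rfloor,\qquad \bar X=(1-2\gamma)T/Q.$$
We take $S$ large enough that $n\ge(1-\gamma)S(A-1)$. We also take $T\ge(HSA)^{C_\gamma}$ with $C_\gamma$ large. Then $L\ge2\gamma^{-3}$, and each fixed polynomial in $H,S,A,r,\ln T$ that occurs below is at most $T^{\gamma/4}$.

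There is a goal state $g$. The other states are pairs (room, position). There are $r$ rooms. The positions are $0,1,\dots,r+1$ and $m$ further positions called *cells*. The initial state is position $0$ of room $1$. Any leftover states are never entered and lead to $g$ at zero cost.

* Action $0$ is *travel*. It costs $(1-1/T)/r$. With probability $1/H$ it redraws the room uniformly from all $r$ rooms, and otherwise it keeps the room.
* Actions $1,\dots,A-1$ are *waiting* actions. They cost $T^{-5}$ and keep the room.

The position changes as follows.

| Position | After waiting | After travel |
|---|---|---|
| $p<r$ | $p+1$ with probability $r/\bar X$, otherwise $p$ | $p$ |
| $r$ | $r$ | $r+1$ |
| $r+1$ | a uniformly random cell | $r+1$ |
| a cell | the same cell | $0$ |

At $g$ all costs are zero. There, action $0$ leads to the initial state and the other actions stay at $g$.

For a room $j$ and a waiting action $f$, the model $\theta^{j,f}$ has these dynamics with one change: playing $f$ anywhere in room $j$ leads instead to $g$ with probability $T^{-3}$. The prior is uniform on these $r(A-1)$ models. A policy that always waits has regret at most $T^{-4}$.

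**Lemma 5.** The prior satisfies Assumption 1. The policy $\pi^*(\cdot,\theta^{j,f})$ plays $f$ in room $j$ and travels in every other room.

*Proof.* The room states and $g$ are mutually reachable, and the leftover states are transient. Substitution shows that (2) holds with $J=0$ and
$$v=0\ \text{ outside the rooms},\qquad v=T^{-2}\ \text{ in room }j,\qquad v=T^{-2}+(1-1/T)H\ \text{ in the other rooms}.$$
In the rooms, the stated actions are the only minimizers. The span is at most $H$.

Any solution of (2) has $J=0$. On the rooms, $v-v(g)$ therefore solves the Bellman equation of a shortest path problem with positive costs and reachable destination $g$. Such an equation has a unique solution [13]. So $v$ is the only normalized solution. $\square$

### 5.2 Cost of an Episode

In the *ideal process*, the transitions to $g$ are removed and the samples $(j_k,f_k)$ are independent and uniform. The policies and stopping criteria are unchanged.

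Until $g$ is reached, the posterior probability of each model is at least $(1-T^{-3})^T\ge1-T^{-2}$ times its prior probability. So the real and ideal processes can be coupled to agree up to time $T$, except with probability $T\cdot T^{-3}+T\cdot T^{-2}\le2/T$. Since $J=0$, the regret $R(T)$ is at least the expected ideal cost minus $2$. **For the rest of this section, probabilities refer to the ideal process**, which we let run forever.

Each episode consists of a run of travel steps followed by a run of waiting steps in room $j_k$. Either run may be empty. Each travel step reaches room $j_k$ with probability $1/(rH)$, and we call this an *arrival*.

Let $D=\lceil2rH\ln T\rceil$. Let $\mathcal E$ be the event that none of the first $T$ episodes has $D$ travel steps without an arrival. A union bound gives $\mathbb P(\mathcal E^c)\le1/T$.

**Lemma 6.** $R(T)\ge(1-1/T)H\big[(1-1/r)\,\mathbb E[K_T]-D\bar M-1\big]-2$.

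*Proof.* Up to time $T$, the expected number of travel steps is $rH$ times the expected number of arrivals. So the expected travel cost is $(1-1/T)H$ times that number.

In expectation, $(1-1/r)\mathbb E[K_T]$ episodes start outside their sampled room. On $\mathcal E$, each of them has an arrival unless it is shorter than $D$. By Lemma 1(c), at most $D\bar M$ episodes are that short. The event $\mathcal E^c$ removes at most one more arrival in expectation. $\square$

### 5.3 Number of Episodes

**Lemma 7.** $\mathbb E[K_T]\ge(1-O(\gamma))\sqrt{S(A-1)\,T\log_2T}$.

*Proof.* The position runs through $0,1,\dots,r+1$, then a cell, and then returns to $0$. Call one such circuit a *round*. Let $X_u$ be the number of waiting steps at positions below $r$ in round $u$. The $X_u$ are independent, and each is a sum of $r$ independent geometric variables. Their mean is $\bar X$ and their variance is at most $\bar X^2/r$.

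The move from $r$ to $r+1$ is a travel step that follows a waiting step. It is therefore the first step of an episode. We call that episode the *launch* of the round.

*Step 1: round $Q$ ends by time $T$ with probability at least $1-2\gamma$.*

By Chebyshev's inequality, $\sum_{u\le Q}X_u<(1-\gamma)T$ except with probability $\gamma$. We bound the number of other steps that lie in the first $Q$ rounds and occur by time $T$.

The expected number of travel steps is at most $rH\bar K$. An episode that starts at position $r$ or at a cell leaves that position at once with probability $1-1/r$. So in each round, the expected number of episodes that wait at position $r$ is at most $2$. The same holds for episodes that wait at position $r+1$ or at a cell. By Lemma 1(a), the expected number of other steps is at most
$$rH\bar K+4Q\sqrt{2T}\le\gamma^2T.$$
By Markov's inequality, there are at most $\gamma T$ of them except with probability $\gamma$. When both bounds hold, the first $Q$ rounds cannot fill all $T$ steps.

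*Step 2: most launches aim at a lightly used pair.*

A *loop* is a state-action pair consisting of a room, a cell and a waiting action. There are $rm(A-1)\le2n$ loops. Draw the cell of each round in advance, at its launch. This cell and the sample of the launch define a loop $\zeta_u$, the *target* of round $u$. The sampled room is conditioned only on differing from the current room. So, given the history before the launch, $\zeta_u$ is uniform on a set of $n$ loops.

Fix $u\le Q$. Define the *load* of a loop $z$ as the sum of two numbers:

* the number of rounds before $u$ with target $z$;
* the number of episodes before launch $u$ whose first step plays $z$.

The first number is stochastically dominated by a binomial variable with parameters $(Q,1/n)$. By Chebyshev's inequality, it exceeds $(1-\gamma)L$ with probability at most $1/(\gamma^2L)$. The second number, summed over all loops, has expectation at most $Q\sum_{i\ge1}r^{-i}=Q/(r-1)$. So the expected number of loops with load above $L$ is at most
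$$\frac{2n}{\gamma^2L}+\frac{Q}{(r-1)\gamma L}\le2\gamma n.$$
Loads are determined before launch $u$. Hence the load of $\zeta_u$ exceeds $L$ with probability at most $2\gamma$.

*Step 3: such a launch is short.*

Suppose that $\mathcal E$ holds, that round $Q$ ends by time $T$, and that $\zeta_u$ has load at most $L$. An episode that plays a loop is of one of three kinds. It is a launch with that target, or it plays the loop at its first step, or it starts at position $r+1$.

The first two kinds are counted in the load, and each such episode at most doubles $N(\zeta_u)+1$. The third kind occurs at most once per round. It follows an episode made only of travel steps, so its length is at most $D+1$. Therefore, at the start of launch $u$,
$$N(\zeta_u)+1\le2^L\big(1+Q(D+1)\big).$$
The launch has at most $D$ travel steps, one step into the cell, and $N(\zeta_u)+1$ plays of $\zeta_u$. Since $2^L\le T^{1/2-2\gamma}$, its length is at most $b:=T^{1/2-\gamma}$.

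*Step 4: a short launch is followed by many episodes.*

Let $u<Q$. Suppose in addition that $X_{u+1}\ge(1-\gamma)\bar X$, which fails with probability at most $1/(\gamma^2r)\le\gamma$. All the steps counted in $X_{u+1}$ lie in the $\kappa$ episodes strictly between launches $u$ and $u+1$. By the first criterion,
$$X_{u+1}\le\sum_{i=1}^\kappa(b+i)\le\tfrac12(\kappa+b+1)^2.$$
Since $\bar X\ge T^{1-\gamma/2}$, this gives $\kappa\ge(1-2\gamma)\sqrt{2\bar X}$.

For each $u<Q$, all the conditions above hold with probability at least $1-6\gamma$. Summing over $u$,
$$\mathbb E[K_T]\ge(Q-1)(1-6\gamma)(1-2\gamma)\sqrt{2\bar X}\ge(1-O(\gamma))\sqrt{2QT}.$$
Finally, $2Q\ge(1-O(\gamma))S(A-1)\log_2T$. $\square$

*Proof of Theorem 1(i).* Combine Lemmas 5, 6 and 7. We have $1/r\le\gamma$ and $D\bar M\le T^{\gamma/4}$, so
$$R(T)\ge(1-O(\gamma))H\sqrt{S(A-1)\,T\log_2T}.$$
Take $\gamma$ to be a small multiple of $\varepsilon$. $\square$

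## 6 Conclusion

The worst-case Bayesian regret of TSDE is asymptotically $H\sqrt{S(A-1)T\log_2T}$. To leading order, all of it is the cost of changing policies, and estimation error is of lower order. The logarithm arises because an early stop under the second criterion also shortens the episodes that follow.

We have not determined the leading constant for small $S$, the best additive term in Theorem 2, or the rate under a single prior that does not depend on $T$.

## References

[1] Y. Ouyang, M. Gagrani, A. Nayyar, and R. Jain, "Learning unknown Markov decision processes: A Thompson sampling approach," in *NIPS*, 2017.

[2] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, vol. 11, 2010.

[3] P. L. Bartlett and A. Tewari, "REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs," in *UAI*, 2009.

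[4] Z. Zhang and X. Ji, "Regret minimization for reinforcement learning by evaluating the optimal bias function," in *NeurIPS*, 2019.

[5] V. Boone and Z. Zhang, "Achieving tractable minimax optimal regret in average reward MDPs," in *NeurIPS*, 2024.

[6] G. Zamir, M. Zurek, and Y. Chen, "Optimal variance-dependent regret bounds for infinite-horizon MDPs," arXiv:2603.23926, 2026.

[7] I. Osband, D. Russo, and B. Van Roy, "(More) efficient reinforcement learning via posterior sampling," in *NIPS*, 2013.

[8] I. Osband and B. Van Roy, "Why is posterior sampling better than optimism for reinforcement learning?," in *ICML*, 2017.

[9] T. Goo and K. Hong, "Minimax-optimality of posterior sampling for reinforcement learning," arXiv:2609.33246, 2026.

[10] I. Osband and B. Van Roy, "Posterior sampling for reinforcement learning without episodes," arXiv:1608.02731, 2016.

[11] W. Xu, S. Dong, and B. Van Roy, "Posterior sampling for continuing environments," arXiv:2211.15931, 2022.

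[12] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," *Theoretical Computer Science*, vol. 411, 2010.

[13] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, 1991.

[14] W. T. Tutte, "The dissection of equilateral triangles into equilateral triangles," *Proceedings of the Cambridge Philosophical Society*, vol. 44, 1948.

[15] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, 1951.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NIPS*, 2011.

## Appendix A: Proof of Lemma 2

We use two standard tools. First, if $\hat p$ is the mean of $n$ independent Bernoulli($p$) variables, then
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|\ge u\big)\le2e^{-nu^2}.\tag{7}$$
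This follows from Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

Second, consider nonnegative weights $W$ on the edges of a directed graph. Let $\tau_u(W)$ be the sum, over spanning trees directed toward the vertex $u$, of the product of their edge weights. By the matrix-tree theorem [14], $\tau_u(W)$ is the determinant of the out-degree Laplacian with row and column $u$ deleted. Call $W$ *balanced* if in-weight equals out-weight at every vertex. In that case $\tau_u(W)$ does not depend on $u$ [15], and we write $\tau(W)$. A different determinant is used to count policy switches in linear bandits in [16].

Condition on $\theta_*$ and put $\Lambda=\ln T$. In this appendix, implied constants depend only on $S$ and $A$. We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$, and $a\asymp b$ if both directions hold. Since $K_T\le\bar K$ always, it suffices to prove the bound on an event of probability $1-o(1)$.

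**Step 1: recording part of the trajectory.** An *alarm* occurs at a time $t\le T$ in episode $k$ if $z_t$ is being played for the $\lceil(N_{t_k}(z_t)+1)/\Lambda\rceil$-th time in that episode. Over such an episode, $N(z_t)+1$ grows by a factor of at least $1+1/\Lambda$. So there are $O(\Lambda^2)$ alarms.

For the analysis, introduce a recorder and an extra vertex $o$. If the recorder is off at an alarm time $t$, it turns on, writes the edge $o\to s_t$, and records from step $t$ onward. At each recorded step $t$ it tosses an independent coin. With probability $\varphi=T^{-1/2}\Lambda^{-3}$ it writes $s_t\to o$ and turns off. Otherwise it writes $s_t\to s_{t+1}$.

Each completed *session* thus writes a closed walk through $o$. Whether a step is recorded is decided before its transition. So the recorded successors of a pair $z$ can be read from an i.i.d. sequence with law $\tilde\theta(z)=(1-\varphi)\theta_*(z)+\varphi\delta_o$.

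After $i$ completed sessions, let $x_i(z)$ be one plus the number of recorded plays of $z$. Let $Y_i(u,u')$ be the number of copies of the edge $u\to u'$ written. Then $Y_i$ is balanced. For a positive vector $x$, define
$$W_x(s,u)=\sum_ax(s,a)\,\tilde\theta(u|s,a),\qquad W_x(o,u)=0.$$

With probability $1-o(1)$, the following hold for all $i$, all states $s$ and all vertices $u$.

* (E1) The recorder never turns off within $\sqrt{2T}$ steps after an alarm, counting the alarm step.
* (E2) At most $\sqrt T\Lambda^6$ steps are recorded.
* (E3) $\big|\sqrt{Y_i(s,u)}-\sqrt{W_{x_i}(s,u)}\big|\le\Lambda$.
* (E4) If $Y_i(s,u)\ge1$, then $W_{x_i}(s,u)\ge1/\Lambda$.

Indeed, (E1) fails with probability $O(\Lambda^2\sqrt T\varphi)=o(1)$. The expected number of recorded steps is $O(\Lambda^2/\varphi)$, so Markov's inequality gives (E2). For (E3), apply (7) with $nu^2=2\Lambda$ to each pair, each successor and each $n\le T$, and combine the actions by the triangle inequality in $\mathbb R^A$. For (E4), a successor of probability $p$ appears among the first $1/(\Lambda p)$ draws with probability at most $1/\Lambda$. We assume (E1)–(E4) from now on.

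**Step 2: a potential with small range.** Let $P$ be a nonzero polynomial with nonnegative coefficients and degree at most one in each variable. For positive vectors $x\le x'$,
$$\frac{P(x')}{P(x)}\le\prod_{z\text{ occurring in }P}\frac{x'(z)}{x(z)}.\tag{8}$$
A tree directed toward $o$ uses one edge out of each state. So $\tau_o(W_x)$ is such a polynomial, and it is homogeneous of degree $S$. Hence
$$\Phi(x)=\frac{\prod_zx(z)}{\tau_o(W_x)}$$
is nondecreasing and homogeneous of degree $S(A-1)$. Since $x_0=\mathbf 1$, (E2) gives
$$\Phi(x_i)/\Phi(x_0)\le\big(\max_zx_i(z)\big)^{S(A-1)}\lesssim T^{S(A-1)/2}.\tag{9}$$

**Step 3: a potential that doubles.** Let $\lambda=\Lambda^8$. The notation $W+\lambda$ means that $\lambda$ is added to every edge of the complete directed graph. This preserves balance. Define
$$\Psi_i=\frac{\prod_zx_i(z)}{\tau(Y_i+\lambda)}.$$
By (E3) and $Y_i(o,u)=O(\Lambda^2)$, the weights $Y_i+\lambda$ and $W_{x_i}+\lambda$ agree on each edge up to a factor $1+O(\Lambda^{-3})$. So for *every* state $s$,
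$$\tau(Y_i+\lambda)=(1+O(\Lambda^{-3}))\,\tau_s(W_{x_i}+\lambda).$$
The polynomial $\tau_s(W_x+\lambda)$ does not contain the variables $x(s,\cdot)$. Applying (8), for every pair $z=(s,a)$,
$$\frac{\Psi_i}{\Psi_{i-1}}\ge(1-O(\Lambda^{-3}))\frac{x_i(z)}{x_{i-1}(z)}.\tag{10}$$

Call a session *productive* if it contains the last step of a doubling episode. Let session $i$ be completed and productive. Let $z$ be the trigger of such an episode $k$, and let $N=N_{t_k}(z)$. By (E1), the session contains all plays of $z$ in that episode from its alarm onward. There are at least $(1-1/\Lambda)(N+1)$ of them, while $x_{i-1}(z)\le(1+1/\Lambda)(N+1)$. Therefore
$$x_i(z)/x_{i-1}(z)\ge2/(1+1/\Lambda).$$
There are $O(\Lambda^2)$ sessions, of which $O(\Lambda)$ are productive by Lemma 1(b). Multiplying (10) over sessions gives, for $i\le i'$,
$$\#\{\text{productive sessions in }(i,i']\}\le\log_2(\Psi_{i'}/\Psi_i)+O(1).\tag{11}$$

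**Step 4: comparing the potentials.** Fix $i\ge1$, and let $U$ be the set of states touched by $Y_i$. Let $\tau^U$ denote the tree sum on $U\cup\{o\}$ with root $o$. Let $F_U$ be the total $W_{\mathbf 1}$-weight of all acyclic choices of one outgoing edge for each state outside $U$. Then $F_U>0$, and it depends on $i$ only through $U$. Note that $x_i(s,\cdot)=1$ for $s\notin U$. We claim that
$$F_U\,\tau^U(Y_i)\lesssim\tau_o(W_{x_i})\lesssim F_U\,\tau^U(Y_i+\lambda),\qquad \tau(Y_i+\lambda)\asymp\tau^U(Y_i+\lambda).\tag{12}$$

For the first inequality, join a tree on $U\cup\{o\}$ to a choice counted in $F_U$. The result is a spanning tree. By (E3) and (E4), $Y_i\lesssim W_{x_i}$ on edges out of states.

For the second, take any spanning tree directed toward $o$. Its edges out of states outside $U$ form a choice counted in $F_U$. Among its edges out of $U$, redirect to $o$ those that end at a state outside $U$. This gives a tree on $U\cup\{o\}$, and the map is $O(1)$-to-one. By (E3), a redirected edge had weight at most $\Lambda^2\le\lambda$, and every edge satisfies $W_{x_i}\le2(Y_i+\lambda)$.

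The same two constructions give the last relation in (12), because in $Y_i+\lambda$ every edge touching a state outside $U$ has weight $\lambda$.

Next we show that $\tau^U(Y_i+\lambda)\lesssim\tau^U(Y_i)$. Let $\mathbf L$ be the Laplacian of $Y_i$ on $U\cup\{o\}$ with row and column $o$ deleted. This graph is strongly connected, so $\mathbf L$ is invertible. Let $\psi$ be the column of $\mathbf L^{-1}$ indexed by $s$, and put $\psi(o)=0$. Since $Y_i$ is balanced,
$$\|\psi\|_\infty\ge\psi(s)=\psi^\top\mathbf L\psi=\tfrac12\sum_{u,u'}Y_i(u,u')\big(\psi(u)-\psi(u')\big)^2\ge\frac{\|\psi\|_\infty^2}{2S}.$$
The last step uses a path from a maximizer of $|\psi|$ to $o$, with at most $S$ edges of weight at least one. So the entries of $\mathbf L^{-1}$ are at most $2S$ in absolute value. Adding $\lambda$ to the edges adds to $\mathbf L$ a matrix $\mathbf E$ with entries $O(\lambda)$. The ratio of the two tree sums is therefore $\det(I+\mathbf L^{-1}\mathbf E)\lesssim1$.

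Together with (12), this proves $\Psi_i\asymp F_U\,\Phi(x_i)$.

**Step 5: counting.** The set $U$ grows with $i$. So the completed sessions split into at most $S$ stretches on which $U$ is constant. Within a stretch, Step 4 lets us replace $\Psi$ by $\Phi$ in (11), at an additive cost of $O(\log\Lambda)$.

Sum over the stretches, using the monotonicity of $\Phi$ and (9). Add one for the first session of each stretch and one for an unfinished session. The number $d$ of productive sessions then satisfies
$$d\le\tfrac12S(A-1)\log_2T+O(\log\Lambda).$$

By (E1), every doubling episode ends inside a session. If two consecutive doubling episodes end in the same session, the macro episode between their ends is entirely recorded. So all but $d+1$ macro episodes are entirely recorded. Lemma 1(c), (E2) and Cauchy–Schwarz give
$$K_T\le\sqrt{2(d+1)T}+\sqrt{2\bar M\sqrt T\Lambda^6}\le(1+o(1))\sqrt{S(A-1)\,T\log_2T}.\qquad\square$$

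## Appendix B: Proofs of Lemmas 3 and 4

Let $w_k=v_k-v_*$, and let
$$\Delta_t=c(z_t)+\theta_*(z_t)v_*-J_*-v_*(s_t),$$
which is nonnegative by (2). By (4),
$$w_k(s_t)-\theta_*(z_t)w_k=J_*-J_k+\Delta_t-e_t.\tag{13}$$

For a pair $z$ played before time $t_k$, let $\hat\theta_k(z)$ be the empirical law of its successors at that time. Define
$$\xi_k(\theta)=\frac1H\max_z\sqrt{N_{t_k}(z)}\,\big|(\hat\theta_k(z)-\theta(z))v(\cdot,\theta)\big|,$$
where unplayed pairs contribute zero. Let $\mathcal G$ be the event that the following hold for all $k\le K_T$.

* (G1) For both $\theta\in\{\theta_*,\theta_k\}$, we have $\xi_k(\theta)\le\sqrt\iota$ and, for all played $z$ and all $s'$,
$$\Big|\sqrt{\hat\theta_k(s'|z)}-\sqrt{\theta(s'|z)}\Big|\le\sqrt{\iota/N_{t_k}(z)}.$$
* (G2) The sum of $w_k(s_{t+1})-\theta_*(z_t)w_k$ over episode $k$ is at most $H\sqrt{2T_k\iota}$.

Given $\theta_*$, read the successors of each pair from an i.i.d. sequence. By (7), Hoeffding's inequality and a union bound over sample sizes, (G1) fails for $\theta_*$ with probability at most $3S^2ATe^{-\iota}$. By posterior sampling, the same bound holds for each of the at most $T$ samples $\theta_k$. By the Azuma–Hoeffding inequality, applied to each $k$ and each possible length, (G2) fails with probability at most $T^2e^{-\iota}$. Hence $\mathbb P(\mathcal G^c)\le1/T$.

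Put $n_t=\max\{1,N_{t_k}(z_t)\}$. We will also use $\bar K/\sqrt\iota\le\sqrt{SAT}$.

### Proof of Lemma 3

On $\mathcal G$, (G1) and Cauchy–Schwarz give $\|\theta_k(z_t)-\theta_*(z_t)\|_1\le4\sqrt{S\iota/n_t}$. Hence $|e_t|\le2H\sqrt{S\iota/n_t}$.

A pair played $\nu$ times in an episode has $\nu\le2n_t$, so it contributes at most $\sqrt{2\nu}$ to the sum of $n_t^{-1/2}$ over that episode. This sum is therefore at most $\sqrt{2SAT_k}$. Summing (13) over the episode and using (G2),
$$T_k(J_*-J_k)\le2H+H\sqrt{2T_k\iota}+2HS\sqrt{2AT_k\iota}\le5HS\sqrt{AT_k\iota}.$$

Let $x=25H^2S^2A\iota^2$. On $\mathcal G$, episodes with $T_k>x$ have $J_*-J_k\le\iota^{-1/2}$. By Lemma 1(d), they contribute at most $\bar K/\sqrt\iota$ to the sum in (6).

An episode with $T_k\le x$ contributes only if it is a doubling episode or the last episode. By Lemma 1(b), Lemma 1(d) and Cauchy–Schwarz, these contribute at most $\sqrt{3T(1+SA\log_2(2x))}$. The event $\mathcal G^c$ contributes at most $1$. $\square$

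### Proof of Lemma 4

As in [9], write
$$e_t=(\theta_*-\hat\theta_k)(z_t)v_*+(\hat\theta_k-\theta_k)(z_t)v_k+(\theta_*-\hat\theta_k)(z_t)w_k.$$
Let $V_t$ be the variance of $w_k$ under $\theta_*(z_t)$, and let $V=\mathbb E\sum_tV_t$. By (G1), an entry $p$ of $\theta_*(z_t)$ differs from its estimate by at most $2\sqrt{p\iota/n_t}+\iota/n_t$. Center $w_k$ at its mean and apply Cauchy–Schwarz. On $\mathcal G$ this gives
$$|e_t|\le H\,\frac{\xi_k(\theta_*)+\xi_k(\theta_k)}{\sqrt{n_t}}+2\sqrt{\frac{S\iota V_t}{n_t}}+\frac{2HS\iota}{n_t}.\tag{14}$$
For an unplayed pair, (14) holds because $|e_t|\le H$.

The second criterion implies $N_t(z_t)+1\le3n_t$. Hence, for any $n_0>0$,
$$\sum_t\frac1{n_t}\le3SA\iota,\qquad\sum_t\frac1{\sqrt{n_t}}\le4\sqrt{SAT},\qquad\sum_{t:\,n_t\le n_0}\frac1{\sqrt{n_t}}\le6SA\sqrt{n_0}.\tag{15}$$

*The first term of (14).* Using $\xi_k\le\sqrt\iota$ throughout would give a term as large as the leading one, so we argue more carefully. Take $n_0=T/(SA\iota)$. On $\mathcal G$, the steps with $n_t\le n_0$ contribute at most $12H\sqrt{SAT}$.

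For the other steps, let $\xi^*=\max_k\xi_k(\theta_*)$. Hoeffding's maximal inequality on dyadic ranges of sample sizes gives
$$\mathbb P(\xi^*>u)\le2SA\log_2(2T)e^{-u^2}\le2SA\iota e^{-u^2}.$$
With $u_0=\sqrt{2\ln(SA\iota)}$, integration yields $\mathbb E(\xi^*-u_0)_+\le1/(SA\iota)$. By $T_k\le\ell_k$, posterior sampling and $\sum_k\ell_k\le2T$,
$$\mathbb E\sum_kT_k(\xi_k(\theta_k)-u_0)_+\le\mathbb E\sum_k\ell_k(\xi_k(\theta_*)-u_0)_+\le2n_0.$$
The same bound holds with $\theta_*$ on the left. Since $\xi\le u_0+(\xi-u_0)_+$, the steps with $n_t>n_0$ contribute at most $8Hu_0\sqrt{SAT}+4H\sqrt{n_0}$ in expectation.

We bound the other two terms of (14) by (15) and Cauchy–Schwarz. The event $\mathcal G^c$ contributes at most $H$. Therefore
$$R_2\le CH\sqrt{SAT\ln(SA\iota)}+CS\iota\sqrt{AV}+CHS^2A\iota^2.\tag{16}$$

*The variance.* Put $u_k=w_k+H\in[0,2H]$. Then
$$V_t=\big[\theta_*(z_t)u_k^2-u_k(s_t)^2\big]+\big[u_k(s_t)^2-(\theta_*(z_t)u_k)^2\big].$$
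By (3), the first bracket has expected sum at most $4H^2\bar K$. By (13), the second is at most $4H\big[(J_*-J_k)_++\Delta_t+|e_t|\big]$.

Multiply (13) by $\mathbf 1\{J_*>J_k\}$, apply (3), and use $\Delta_t\ge0$. This gives
$$\mathbb E\sum_t(J_*-J_k)_+\le2H\bar K+R_2.$$
Applying (3) to (13) itself, and using (6), gives
$$\mathbb E\sum_t\Delta_t\le2H\bar K+\bar K+R_2.$$
Hence $V\le CH(H\bar K+R_2)$.

By the inequality of arithmetic and geometric means, the middle term of (16) is then at most
$$\tfrac12R_2+H\bar K/\sqrt\iota+CHS^2A\iota^3.$$
Since $R_2\le HT$ is finite, we can move $\tfrac12R_2$ to the left side of (16), which proves the lemma. $\square$
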